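\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,dsfont,hyperref}
\allowdisplaybreaks[1]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cc}{C_{\mathrm c}}
\newcommand{\Cq}{C_{\mathrm q}}

\title{\textbf{Two-Way Communication Complexity of Common Randomness Generation with Low-Noise Isotropic States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

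\begin{document}
\maketitle

\begin{abstract}
Alice and Bob share arbitrarily many two-qubit isotropic states of correlation $\rho$ and want to agree on a long random string. Dong and Yao showed that one classical message costs $1-\rho^2$ bits per bit of min-entropy, exactly as for $\rho$-correlated classical bits, and asked whether two-way communication can do better. We show that it can when the noise is small, and we determine by how much. As $\rho\to1$, the optimal two-way cost per output bit is $(\pi/2+o(1))(1-\rho)$ bits, or $(\pi/4+o(1))(1-\rho)$ qubits. In both models this is asymptotically $\pi/4$ times the optimal one-way cost. Since classical interaction is known to be useless for correlated bits, isotropic states of sufficiently low noise have an advantage over classical correlation even when all messages are classical. The protocol is built on a catalytic way of tossing a common coin with entanglement. The lower bound holds for any number of rounds, is a strong converse, and combines hypercontractivity with potential theory in a complex noise parameter.
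\end{abstract}

\section{Introduction}

In \emph{common randomness} (CR) generation, two parties who hold correlated resources communicate in order to output the same random string~\cite{AC98}. When the resource is free and only communication is charged, the basic quantity is the communication per bit of output.

For the standard classical resource, pairs of uniform bits with correlation $\rho$, this quantity is $1-\rho^2$. One message achieves it, and interaction does not reduce it~\cite{GR16,LCV17}. The quantum counterpart of this resource is the \emph{isotropic state}
\[
\Phi_\rho=\rho\,\Phi+(1-\rho)\,\id/4,
\]
where $\Phi$ is an EPR pair. Measuring both of its qubits in the computational basis gives $\rho$-correlated bits. Can the parties do better than to measure?

Dong and Yao~\cite{DY23} proved that with one classical message they cannot: the cost is still $1-\rho^2$. With one quantum message they proved the lower bound $(1-\rho^2)/(1+\rho^2)$, which superdense coding attains to first order as $\rho\to1$. They left two-way communication open.

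So neither interaction alone nor entanglement alone reduces the number of bits. We show that at low noise the two together do, and we find the optimal constant.

\subsection{Our results}
Let $\Cc(\rho)$ and $\Cq(\rho)$ be the optimal numbers of bits and of qubits exchanged, in both directions together, per bit of min-entropy. Here the output length tends to infinity and the error tends to zero (Definition~\ref{def:cost}). Our main result is the following.

\begin{theorem}\label{thm:main}
\[
\lim_{\rho\to1}\frac{\Cc(\rho)}{1-\rho}=\frac\pi2,
\qquad
\lim_{\rho\to1}\frac{\Cq(\rho)}{1-\rho}=\frac\pi4 .
\]
\end{theorem}

For one-way protocols the two limits are $2$ and $1$. This answers the question of Dong and Yao at low noise.

\begin{cor}
There is $\rho_0<1$ such that for all $\rho\in(\rho_0,1)$,
\[
\Cc(\rho)<0.79\,(1-\rho^2),\qquad \Cq(\rho)<0.79\,\frac{1-\rho^2}{1+\rho^2}.
\]
\end{cor}

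The protocols use little coherence. To come within a fixed distance of the optimal constant and produce $k$ bits, they need a bounded number of messages, and all but $O((1-\rho)k)$ of the isotropic states are measured at the start. The lower bound applies at every noise level, although we prove it tight only in the limit.

\begin{theorem}[informal]
For $\rho\in(0,1)$ let
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\rho)=\sup_{R>\ln(1/\rho)}\ \tanh\Big(\frac R2\Big)\sin\Big(\frac{\pi\ln(1/\rho)}{2R}\Big).
\end{equation}
If the communication per output bit is a constant below $2\Lambda/(1+\Lambda)$ bits, or below $\Lambda/(1+2\Lambda)$ qubits, then the success probability is exponentially small in the output min-entropy, whatever the number of rounds.
\end{theorem}

Section~\ref{sec:coin} constructs the coin-tossing primitive. Section~\ref{sec:classical} treats classical messages and Section~\ref{sec:quantum} treats quantum messages.

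\subsection{Related work}
Bogdanov and Mossel~\cite{BM11} used hypercontractivity to bound the agreement probability for correlated bits without communication. Guruswami and Radhakrishnan~\cite{GR16} found the optimal trade-off with communication, allowing interaction when Alice's output depends only on her input. The optimality of one-way communication among all interactive protocols for this source follows from the work of Liu, Cuff and Verd\'u~\cite{LCV17}; see also~\cite{HLPS19}.

CR distillation from quantum states goes back to Devetak and Winter~\cite{DW04}. There the figure of merit is the net randomness per \emph{copy} of the state. Wilde~\cite{Wi26} recently showed that two rounds beat one for isotropic states under that measure. In our problem copies are free, and the one-way optimum is approached by extracting a vanishing amount from each copy, so a gain per copy does not by itself give a gain per transmitted bit.

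The closest work is~\cite{DY23}, whose model and hypercontractive inequality we use. Kundu and Lalonde~\cite{KL26} proved a linear lower bound on the two-way classical communication needed to distill EPR pairs from noisy ones of maximal correlation below $0.36$. They use a pointwise hypercontractive bound, related to one of Delgosha and Beigi~\cite{DB14}. Lemma~\ref{lem:pointwise} extends that bound to a complex noise parameter and additional EPR pairs.

\subsection{Techniques}
\paragraph{The protocol.}
Suppose Alice and Bob want a common coin, and hold slightly different estimates $x,y$ of its small bias. If Alice tosses it and sends it compressed, the amortized cost is at most the relative entropy, about $\frac12(x-y)^2$ nats~\cite{BR14}. We show that with entanglement a coin of bias $(x+y)/2$ costs only about $\frac\pi8(x-y)^2$.

The accounting is that of Touchette's quantum information cost~\cite{To15}, in the form given by Lauri\`ere and Touchette~\cite{LT17}: a message costs what the receiver learns plus what the sender forgets. For small perturbations of fermionic Gaussian states, this reduces protocol design to a problem about bordering symmetric matrices. We solve it with a catalyst built from path graphs. The constant $\pi$ comes from their arcsine spectral density.

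Each coin consumes entanglement, and distilling it takes communication. We therefore make one common bit worth about $1/(1-\rho)$ bits of output. The bit decides whether to keep the index of the largest of exponentially many correlated Gaussians, in the scaling of H\"usler and Reiss~\cite{HR89}. It is assembled from weak coins by a random walk, in the spirit of stochastic localization~\cite{El13}.

\paragraph{The lower bound.}
Hypercontractivity at the true value of $\rho$ gives only $\Cc(\rho)\ge1-\rho$. As in the polynomial method~\cite{Ra03}, we view the success probability as a polynomial in a parameter of the source, here $\rho$. After discarding unlikely outcomes, hypercontractivity bounds this polynomial on the complex unit disc. On $[0,1]$ it is a probability, so it is also at most $1$. A harmonic function on a slit strip combines the two facts and gains the factor $\pi/2$.

\section{Preliminaries}
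Min-entropy and the length $t$ of a protocol are measured in bits (or qubits). Other entropies and amortized rates are in nats unless stated otherwise. We write $\mathsf X,\mathsf Z$ for Pauli matrices and $\{\cdot,\cdot\}$ for the anticommutator.

\begin{definition}\label{def:cost}
A \emph{$k$-bit CR protocol} starts from any finite number of copies of $\Phi_\rho$. Local operations and private randomness are free, and there is no other shared resource. The parties exchange messages whose order and lengths are fixed in advance, and output elements of a finite set. Alice's output must have min-entropy at least $k$. The protocol succeeds if the outputs agree.

We let $\Cc(\rho)$, respectively $\Cq(\rho)$, be the infimum of those $c$ for which there are $k$-bit CR protocols exchanging at most $ck$ bits, respectively qubits, with success probability tending to $1$ as $k\to\infty$.
\end{definition}

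\begin{definition}\label{def:gen}
Let $(X,Y,U)$ be finite-valued. We say that $U$ \emph{can be generated at rate $c$} if for every $c'>c$ and all large $n$ there is a protocol as follows. Alice holds $X^n$ and Bob holds $Y^n$, drawn i.i.d. They use perfect EPR pairs and at most $nc'$ nats of classical communication. The joint law of their inputs and outputs is within total variation $o(1)$ of the i.i.d.\ law of $(X^n,Y^n,U^n,U^n)$. The \emph{overhead} is a common upper bound on the number of messages and on the number of EPR pairs per copy.
\end{definition}

Finitely many such protocols can be composed, with earlier outputs appended to both inputs. Rates and overheads add.

\subsection{Quantum information}
We use teleportation, superdense coding, Slepian--Wolf coding, and two further coding theorems.

\begin{theorem}[State redistribution \cite{DY08,YD09}, followed by teleportation]\label{thm:redist}
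Let $\psi_{RACB}$ be pure, where Alice holds $AC$, Bob holds $B$, and $C$ is a qubit. Given $n$ copies, the systems $C^n$ can be transferred to Bob, with error $o(1)$ in the global state, using one classical message of any rate above $I(C;R|B)$ and at most $3n$ EPR pairs.
\end{theorem}

\begin{theorem}[Hashing \cite{BDSW96}]\label{thm:hash}
If $\Phi_\rho$ has entropy $H_\rho<1$ bits, then $n$ EPR pairs can be distilled with error $o(1)$ from $n/(1-H_\rho)+o(n)$ copies, using one message of $nH_\rho/(1-H_\rho)+o(n)$ bits.
\end{theorem}

For a positive definite state $\sigma$ and a Hermitian $\delta$, the Kubo--Mori norm is given by
\[
\|\delta\|_\sigma^2=\int_0^\infty\Tr\big[\delta(\sigma+r)^{-1}\delta(\sigma+r)^{-1}\big]dr
=\sum_{i,j}|\delta_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}.
\]
The sum is in an eigenbasis of $\sigma$, and the quotient is $1/\lambda_i$ when $\lambda_i=\lambda_j$. This is the Hessian of relative entropy: for small traceless Hermitian $\delta_1,\delta_2$,
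\begin{equation}\label{eq:hessian}
D(\sigma+\delta_1\|\sigma+\delta_2)=\tfrac12\|\delta_1-\delta_2\|_\sigma^2+O(\|\delta_1\|^3+\|\delta_2\|^3).
\end{equation}
Hence the norm does not increase when a channel is applied to both $\sigma$ and $\delta$. The integral formula also shows that
\begin{equation}\label{eq:antitone}
\sigma'\succeq c\,\sigma\quad\Longrightarrow\quad\|\delta\|_{\sigma'}^2\le c^{-1}\|\delta\|_\sigma^2\qquad(c>0).
\end{equation}

\subsection{Hypercontractivity}
For complex $z$, put $\Delta_z(A)=zA+(1-z)\Tr[A]\,\id/2$ and $\Phi_z=(\Delta_z\otimes\mathrm{id})(\Phi)$. We write $\|\cdot\|_p$ for Schatten norms and $\tau$ for the normalized trace.

\begin{theorem}[{\cite{Ki14}, \cite[Section 2.2]{DY23}}]\label{thm:hc}
For $0<r\le1$, $p=1+r$, and any operator $A$ on $n+\ell$ qubits,
\[
2^{-n/2}\big\|(\Delta_{\sqrt r}^{\otimes n}\otimes\mathrm{id})(A)\big\|_2\le2^{-n/p}\|A\|_p .
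\]
\end{theorem}

\begin{lemma}\label{lem:pointwise}
Let $0\preceq P,Q\preceq\id$ act on $n+\ell$ qubits, and let $w=\sqrt{\tau(P)\tau(Q)}$. For $0<|z|\le1$,
\[
\big|\Tr\big[(P\otimes Q)(\Phi_z^{\otimes n}\otimes\Phi^{\otimes\ell})\big]\big|\le w\,(2^\ell w)^{\frac{1-|z|}{1+|z|}} .
\]
\end{lemma}
\begin{proof}
Let $\mathcal N_z=\Delta_z^{\otimes n}\otimes\mathrm{id}$, $r=|z|$ and $p=1+r$. The trace equals $\tau(\mathcal N_z(P)Q^T)$. The map $\mathcal N_z$ multiplies each Pauli string by a power of $z$. By Cauchy--Schwarz in the Pauli basis, the modulus is at most
\[
\tau\big(\mathcal N_{\sqrt r}(P)^2\big)^{1/2}\,\tau\big(\mathcal N_{\sqrt r}(Q^T)^2\big)^{1/2}.
\]
By Theorem~\ref{thm:hc} and $P^p\preceq P$, the first factor is at most $2^{\ell(1/p-1/2)}\tau(P)^{1/p}$. The second is bounded in the same way, and $2/p-1=(1-r)/(1+r)$.
\end{proof}

\subsection{Fermionic Gaussian states}
On $m$ qubits let $c_j=\mathsf Z^{\otimes(j-1)}\otimes|0\rangle\langle1|\otimes\id^{\otimes(m-j)}$, and let $\gamma(a)=\sum_ja_j(c_j+c_j^\dagger)$ for $a\in\R^m$. For a real symmetric $m\times m$ matrix $T$ with $\|T\|<1$, let $\sigma_T$ be the state proportional to
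\[
\exp\Big(-2\sum_{j,l}(\artanh T)_{jl}\,c_j^\dagger c_l\Big).
\]
The matrices $\gamma(a)$ and $\sigma_T$ are real symmetric. We use three standard facts; see~\cite{Pe03} for the last, which follows from Wick's theorem.
\begin{itemize}
\item[(F1)] For each orthogonal $O$ there is a real orthogonal $\Gamma$ with $\Gamma\gamma(a)\Gamma^T=\gamma(Oa)$ and $\Gamma\sigma_T\Gamma^T=\sigma_{OTO^T}$.
\item[(F2)] The state $\sigma_T$ commutes with $\mathsf Z^{\otimes m}$. If $T$ is diagonal, then $\sigma_T=\bigotimes_j(\id+T_{jj}\mathsf Z)/2$.
\item[(F3)] If $T$ is obtained from $T'$ by deleting the last row and column, then tracing out the last qubit of $\sigma_{T'}$ gives $\sigma_T$.
\end{itemize}
Put $S_T=\sqrt{\id-T^2}$ and $f(\lambda)=\artanh(\lambda)/\lambda$, with $f(0)=1$.

\begin{lemma}\label{lem:fermion}
Let $\delta_T(a)=\frac12\{\sigma_T,\gamma(a)\}$. Then
\[
\delta_T(a)=\sigma_T^{1/2}\gamma(S_T^{-1}a)\,\sigma_T^{1/2},\qquad\|\delta_T(a)\|_{\sigma_T}^2=\langle a,f(T)a\rangle .
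\]
In the setting of (F3), tracing out the last qubit of $\delta_{T'}((a,a_0))$ gives $\delta_T(a)$ for every $a_0\in\R$.
\end{lemma}
\begin{proof}
For the two formulas we may take $T$ diagonal, by (F1). For one qubit in the state $\sigma=(\id+\lambda\mathsf Z)/2$ we have $\frac12\{\sigma,\mathsf X\}=\mathsf X/2$, $\sigma^{1/2}\mathsf X\sigma^{1/2}=\sqrt{1-\lambda^2}\,\mathsf X/2$ and $\|\mathsf X/2\|_\sigma^2=f(\lambda)$. The strings of $\mathsf Z$'s only contribute signs, and different $j$ occupy disjoint matrix entries. Both formulas follow.

For the last claim, by (F3) it suffices to show that $\Tr[\sigma_{T'}\{\mathsf Z^{\otimes m}\otimes\mathsf X,M\otimes\id\}]=0$ for every $M$. If $M$ anticommutes with $\mathsf Z^{\otimes m}$, the anticommutator is zero. If $M$ commutes with $\mathsf Z^{\otimes m}$, the anticommutator anticommutes with $\mathsf Z^{\otimes(m+1)}$, and its expectation is zero by (F2).
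\end{proof}

We also record that
\begin{equation}\label{eq:pi}
\int_0^\pi f(\cos\theta)\,d\theta=\int_0^1\!\!\int_0^\pi\frac{d\theta\,dr}{1-r^2\cos^2\theta}=\int_0^1\frac{\pi\,dr}{\sqrt{1-r^2}}=\frac{\pi^2}2 .
\end{equation}

\section{Entanglement-Assisted Coin Tossing}\label{sec:coin}
In this section the parties have classical inputs and perfect EPR pairs.

\begin{theorem}\label{thm:coin}
Fix $\eta>0$, and let $\alpha>0$ be sufficiently small in terms of $\eta$. Let $(X,Y)$ be finite-valued, and let $x=x(X)$ and $y=y(Y)$ take values in $[-\alpha,\alpha]$. Then some $U\in\{\pm1\}$ with
\[
\E[U|X,Y]=\frac{x+y}2+O(\alpha^2)
\]
can be generated at rate $(\frac\pi8+\eta)\,\E(x-y)^2+O(\alpha^3)$. The conditional law of $U$ depends on the inputs only through $(x,y)$. The overhead and the implied constants depend only on $\eta$.
\end{theorem}

\subsection{Protocols to first order}
We write a bipartite pure state as a matrix, with rows indexed by Bob's system $B$ and columns by Alice's system $A$. A \emph{configuration} is a triple $(\sigma,P,Q)$ of real symmetric matrices, where $\sigma$ is a positive definite state and $\Tr\sigma P=\Tr\sigma Q=0$. The parties \emph{hold} it if for small $x,y$ their state is a unit vector of the form
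\begin{equation}\label{eq:config}
\Psi_{x,y}=\sigma^{1/2}+\frac x2\,\sigma^{1/2}P+\frac y2\,Q\sigma^{1/2}+O(x^2+y^2).
\end{equation}
Transposition exchanges the roles of the two parties. Initially they hold the one-dimensional configuration $(1,0,0)$. Put $J_\sigma(P)=\|\sigma^{1/2}P\sigma^{1/2}\|_\sigma^2$.

A \emph{move of Alice} adds a qubit $C$ and leads to any configuration $(\sigma',P',Q')$ on $BC$ with
\begin{equation}\label{eq:move}
\Tr_C\sigma'=\sigma,\qquad\Tr_C\big[\sigma'^{1/2}P'\sigma'^{1/2}\big]=\sigma^{1/2}P\sigma^{1/2},\qquad Q'=Q\otimes\id_C .
\end{equation}
Its \emph{cost} is
\begin{equation}\label{eq:cost}
\big[J_{\sigma'}(P')-J_\sigma(P)\big]+\big[J_\sigma(Q)-J_{\sigma'}(Q')\big].
\end{equation}
Moves of Bob are defined by exchanging $P$ and $Q$. Conjugating all three matrices by a real orthogonal matrix is a local operation and has cost zero.

\begin{lemma}\label{lem:move}
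Alice can carry out a move by applying an isometry $V_x:A\to A'C$ and sending $C$. Both brackets in \eqref{eq:cost} are nonnegative. For inputs as in Theorem~\ref{thm:coin}, the rate needed to transfer $C$ by Theorem~\ref{thm:redist} is at most
\[
\tfrac12\,(\text{cost})\cdot\E(x-y)^2+O(\alpha^3),
\]
where the implied constant depends only on the sequence of moves made.
\end{lemma}
\begin{proof}
Let $\Theta_x=\sigma^{1/2}(\id+xP)^{1/2}$ and $\Theta'_x=\sigma'^{1/2}(\id+xP')^{1/2}$. By \eqref{eq:move}, these unit vectors have the same marginal on $B$. Since $\Theta_x$ has full Schmidt rank, an isometry $V_x:A\to A'C$ maps $\Theta_x$ to $\Theta'_x$. Up to $O(x^2+y^2)$ we have $\Psi_{x,y}=(\id+yQ/2)\Theta_x$. The operator $Q$ acts on $B$, so $V_x$ maps this vector to $(\id+yQ'/2)\Theta'_x$. This gives \eqref{eq:config} for the new configuration.

Let $R$ purify the inputs by holding a copy of $(X,Y)$. The global state is pure, and so is the state of $A'CB$ given $(X,Y)$. Thus $H(C|BXY)+H(C|A'XY)=0$, and as in~\cite{LT17},
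\begin{align}
I(C;R|BY)&=H(C|BY)+H(C|A'X)=I(C;X|BY)+I(C;Y|A'X)\notag\\
&=\big[I(X;BC|Y)-I(X;B|Y)\big]+\big[I(Y;A|X)-I(Y;A'|X)\big].\label{eq:qic}
\end{align}
Bob's marginal in \eqref{eq:config} is $\sigma+x\sigma^{1/2}P\sigma^{1/2}+\frac y2\{Q,\sigma\}+O(\alpha^2)$. So \eqref{eq:hessian} and symmetry give
\begin{align*}
I(X;B|Y)&=\tfrac12J_\sigma(P)\,\E\Var(x|Y)+O(\alpha^3),\\
I(Y;A|X)&=\tfrac12J_\sigma(Q)\,\E\Var(y|X)+O(\alpha^3).
\end{align*}
The same formulas hold after the move. The brackets in \eqref{eq:qic} are nonnegative. Taking independent uniform $x,y\in\{\pm\alpha\}$ and $\alpha\to0$ shows that those in \eqref{eq:cost} are too. Finally, both expected conditional variances are at most $\E(x-y)^2$.
\end{proof}

A \emph{Gaussian configuration} $(T,a,b)$ stands for $(\sigma_T,\gamma(S_T^{-1}a),\gamma(S_T^{-1}b))$. When $T$ is $1\times1$ we call it a \emph{mode}. By Lemma~\ref{lem:fermion}, Alice can move from $(T,a,b)$ to $(T',a',b')$ whenever
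\begin{equation}\label{eq:gmove}
T'=\begin{pmatrix}T&*\\ *&*\end{pmatrix},\qquad a'=(a,*),\qquad S_{T'}^{-1}b'=(S_T^{-1}b,0),
\end{equation}
with $T'$ real symmetric and $\|T'\|<1$. The cost is
\[
\big[\langle a',f(T')a'\rangle-\langle a,f(T)a\rangle\big]+\big[\langle b,f(T)b\rangle-\langle b',f(T')b'\rangle\big].
\]
By (F1), orthogonal changes of basis are free. In particular a move can be applied to one direct summand, at the cost computed in that summand.

The \emph{profile} of $(T,a,b)$ assigns to each $\lambda\in(-1,1)$ the $2\times2$ Gram matrix $M(\lambda)$ of the projections of $a$ and $b$ onto $\ker(T-\lambda)$. Profiles add under direct sums. The \emph{weight} is
\[
\langle a,f(T)a\rangle+\langle b,f(T)b\rangle=\sum_\lambda f(\lambda)\Tr M(\lambda).
\]
A move changes the weight by at most its cost. We need two derived operations.

\emph{Topping up.} Alice appends the mode $(\lambda,\sqrt c,0)$ and Bob appends $(\lambda,0,\sqrt c)$. This adds $c\,\id$ to $M(\lambda)$ at cost $2cf(\lambda)$. An idle mode $(\lambda,0,0)$ can be appended for free.

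\emph{Splitting.} Suppose $\mathcal C_1$ has profile $M_1$, and $M_1(\lambda)\preceq M(\lambda)$ for all $\lambda$. Then the parties can pass for free to $\mathcal C_1\oplus\mathcal C_2$, for some $\mathcal C_2$ of profile $M-M_1$. Indeed, choose such a $\mathcal C_2$, and pad it and the current configuration with idle modes until the multiplicities match. In each eigenspace, two pairs of vectors with the same Gram matrix differ by an orthogonal map.

\subsection{A catalytic cycle}
The mode $(0,\frac12,\frac12)$ is a perturbed EPR pair in which $\mathsf X$ has mean $(x+y)/2$ to first order. Topping up and splitting produce it at cost $1$. The next lemma is the source of the advantage.

\begin{lemma}\label{lem:catalyst}
For every $\eta>0$, a finite sequence of moves of total cost at most $\pi/4+\eta$ produces $(0,\frac12,\frac12)\oplus\mathcal C$, where $\mathcal C$ is Gaussian and has weight at most $\eta$.
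\end{lemma}

We first choose the polynomial that defines the catalyst. Throughout this subsection, $z=e^{i\theta}$ with $0\le\theta\le\pi$.

\begin{lemma}\label{lem:poly}
Let $0<\eta\le1/4$. There are a real polynomial $F$ divisible by $1-z^2$, and a piecewise continuous function $g(\theta)\ge0$ supported on $|\theta-\pi/2|\le\eta$, with the following property. If
\[
h=(1-z^4)F^2,\qquad w_\pm=\tfrac12\re\big[(1-z^2)(1\mp iz)^2F^2\big],\qquad\mathcal E=|w_+-2g|+|w_-|,
\]
then
\[
\Big|\frac2\pi\int_0^\pi g\,d\theta-1\Big|<\eta,\qquad\int_0^\pi f(\cos\theta)\big(\mathcal E+|h-1|\big)d\theta<\eta .
\]
\end{lemma}
\begin{proof}
For $r\in(\frac12,1)$, start with
\[
F=\frac{\chi}{\sqrt{1-rz^4}},\qquad\chi=\frac{1-z^2}{1-rz^2},\qquad g=\frac{1-r^2}{|1-rz^4|^2}\,\mathbf 1_{|\theta-\pi/2|\le\eta},
\]
and let $r\to1$. The function $g$ is one peak of the Poisson kernel in the variable $4\theta$, so $\int g\to\pi/2$.

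We have $|1-u|\le2|1-ru|$ for $|u|=1$. Hence $h=\chi^2(1-z^4)/(1-rz^4)$ is uniformly bounded, and it tends to $1$ almost everywhere. Moreover
\[
w_\pm=\tfrac12\re\Big[h\,\frac{1\mp iz}{1\pm iz}\Big],
\]
and these fractions are purely imaginary. On the upper semicircle the only pole is at $z=i$, in $w_+$. So $w_-$ tends to $0$ boundedly almost everywhere, and so does $w_+$ outside $|\theta-\pi/2|\le\eta$.

Inside that interval, $(1-z^2)(1-iz)^2\chi^2=8+O(|z-i|+1-r)$, while $|1-rz^4|$ is at least a constant times $|z-i|+1-r$. Therefore
\[
w_+=4\re\frac1{1-rz^4}+O(1)=2g+O(1).
\]
Both $w_+$ and $g$ tend to $0$ there for $\theta\ne\pi/2$. Thus $\mathcal E+|h-1|$ tends to $0$ boundedly almost everywhere on $[0,\pi]$. By \eqref{eq:pi} and dominated convergence, both inequalities hold for some $r<1$.

For this $r$, the function $F/(1-z^2)$ is holomorphic near the closed unit disc and has real coefficients. Replace it by a sufficiently long Taylor polynomial.
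\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:catalyst}]
It suffices to prove the lemma for small $\eta$, with $O(\eta)$ in place of $\eta$ and absolute implied constants. Take $F,g$ from Lemma~\ref{lem:poly}, and define the polynomial $G=-2z^2F/(1-z^2)$. Then
\begin{equation}\label{eq:FG}
G(0)=0,\qquad\sin\theta\cdot G(z)=-izF(z).
\end{equation}

\emph{The catalyst.}
Let $T_n$ be half the adjacency matrix of the path on $n$ vertices. Its eigenvalues are $\cos\theta$ for $\theta$ in the grid $\mathcal G_n=\{\pi j/(n+1):1\le j\le n\}$, with unit eigenvectors $\sqrt{2/(n+1)}\,(\sin l\theta)_{l=1}^n$. For a real polynomial $K=\sum_{l=0}^nK_lz^l$, write $[K]_n=(K_1,\dots,K_n)$. The component of $[K]_n$ on this eigenvector is $\sqrt{2/(n+1)}\,\im K(z)$. For $n\ge\deg F,\deg G$, let
\[
\mathcal L_n(F,G)=\big(T_n,\ [F]_n,\ S_{T_n}[G]_n\big).
\]
Let $\mathcal K_n(F,G)$ be the direct sum of $\mathcal L_n(F,G)$ and its mirror image, in which the two vectors are exchanged. In the basis $(1,\pm1)/\sqrt2$, its profile at $\cos\theta$, $\theta\in\mathcal G_n$, is
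\begin{equation}\label{eq:profile}
\frac2{n+1}\diag\Big(\big(\im(F+\sin\theta\,G)\big)^2,\ \big(\im(F-\sin\theta\,G)\big)^2\Big).
\end{equation}

We describe a cycle that turns $\mathcal K_n(F,G)$ into $\mathcal K_{n+1}(F,G)$ plus some output. Its costs are Riemann sums of $f(\cos\theta)$ times fixed piecewise continuous functions. They converge as $n\to\infty$, because $f(\cos\theta)$ is integrable and monotone near each endpoint.

\emph{Step 1: extend the paths.}
We have $[zF]_{n+1}=(F(0),[F]_n)$ and $[zG]_{n+1}=(0,[G]_n)$. By \eqref{eq:gmove}, with the new coordinate placed first, Alice can move from $\mathcal L_n(F,G)$ to $\mathcal L_{n+1}(zF,zG)$. Bob does the same on the mirror image. For every complex number $u$,
\begin{equation}\label{eq:shift}
(\im zu)^2-(\im u)^2=\tfrac12\re\big[(1-z^2)u^2\big].
\end{equation}
By \eqref{eq:shift}, \eqref{eq:FG} and \eqref{eq:pi}, the cost of each of the two moves tends to
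\[
\frac1\pi\int_0^\pi f(\cos\theta)\re\big[(1-z^2)(F^2-\sin^2\theta\,G^2)\big]d\theta
=\frac1\pi\int_0^\pi f(\cos\theta)\re h\,d\theta=\frac\pi2+O(\eta).
\]
By \eqref{eq:FG}--\eqref{eq:shift}, the profile of the result $\mathcal K_{n+1}(zF,zG)$ is that of $\mathcal K_{n+1}(F,G)$ plus
\[
\frac2{n+2}\diag(w_+,w_-),\qquad\theta\in\mathcal G_{n+1}.
\]
The change of weight in this step tends to $\frac2\pi\int f(\cos\theta)(w_++w_-)\,d\theta=2+O(\eta)$.

\emph{Step 2: recover the catalyst.}
For each $\theta\in\mathcal G_{n+1}$, top up at $\cos\theta$ by $2\mathcal E(\theta)/(n+2)$. This costs $O(\eta)$ in total. The excess over the profile of $\mathcal K_{n+1}(F,G)$ now dominates $\frac2{n+2}\diag(2g,0)$. So we can split off $\mathcal K_{n+1}(F,G)$ together with the modes
\[
(\cos\theta,a_\theta,a_\theta),\qquad a_\theta^2=\frac{2g(\theta)}{n+2},\qquad\theta\in\mathcal G_{n+1},\quad|\theta-\pi/2|\le\eta .
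\]
For large $n$ we have $\sum_\theta a_\theta^2=1+O(\eta)$.

\emph{Step 3: move the output to eigenvalue zero.}
Consider one of these modes $(\lambda,a,a)$ with $0<|\lambda|\le\eta$. Alice applies \eqref{eq:gmove} with $a'=(a,0)$ and
\[
T'=\tfrac12\operatorname{sgn}(\lambda)\,vv^T,\qquad v=\big(\sqrt{2|\lambda|},\sqrt{1-2|\lambda|}\big).
\]
Both $a'$ and $b'$ have component $a(1+O(\eta))$ along the kernel vector $(v_2,-v_1)$, and component $O(a\sqrt\eta)$ along $v$. The move therefore costs $O(\eta a^2)$. After topping up at $0$ by $O(\eta a^2)$, we can split off $(0,a,a)$.

\emph{Amortization.}
There is thus an $n_0$ such that each cycle with $n\ge n_0$ costs at most $\pi+O(\eta)$, increases the weight by at most $2+O(\eta)$, and outputs modes $(0,a,a)$ with $\sum a^2\ge1-O(\eta)$. Prepare $\mathcal K_{n_0}(F,G)$ by topping up and splitting, at some finite cost $c_0$, and run $N$ cycles. A last splitting merges the outputs into one mode $(0,d,d)$ with $d^2\ge N(1-O(\eta))$.

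Now multiply every vector in the entire sequence by $1/(2d)$. The moves remain valid, and costs and weights are divided by $4d^2$. For large $N$ the contribution of $c_0$ is negligible. The total cost is then at most $\pi/4+O(\eta)$, and the final weight is at most $1/2+O(\eta)$. The mode $(0,\frac12,\frac12)$ has weight $1/2$, so the rest has weight $O(\eta)$.
\end{proof}

\subsection{Reading out the coin}
\begin{proof}[Proof of Theorem~\ref{thm:coin}]
Apply Lemma~\ref{lem:catalyst} with a parameter $\eta'$. Put the distinguished mode first, and write $\gamma_1=\mathsf X\otimes\id$. The configuration is
\[
\sigma=\tfrac{\id}2\otimes\sigma_T,\qquad P=\tfrac12\gamma_1+P_0,\qquad Q=\tfrac12\gamma_1+Q_0,
\]
where $P_0$ and $Q_0$ act as $\mathsf Z$ on the first qubit and $J_\sigma(P_0)+J_\sigma(Q_0)\le\eta'$.

Alice makes one more move, which is not Gaussian. Fix $\kappa\in(0,1)$. For $u=\pm1$ let $\sigma_u=\sigma(\id+\kappa u\gamma_1)/2$, and define $\sigma'$ and $P'$ by
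\[
\sigma'=\sum_u\sigma_u\otimes|u\rangle\langle u|,\qquad
\sigma'^{1/2}P'\sigma'^{1/2}=\sum_u\Big(\frac u{2\kappa}\,\sigma_u+\frac12\sigma^{1/2}P_0\sigma^{1/2}\Big)\otimes|u\rangle\langle u| .
\]
With $Q'=Q\otimes\id$, these satisfy \eqref{eq:move}. The matrix $\Theta'_x$ in Lemma~\ref{lem:move} is block diagonal in $u$, and $\Theta_x$ has full Schmidt rank. So throughout the range of $V_x$, the qubit $C$ agrees with Alice's copy of it. Measuring the two copies gives an exactly common outcome $U$. From Bob's marginal,
\[
\E[U|x,y]=\frac x{2\kappa}+y\sum_uu\Tr[\sigma_uQ]+O(x^2+y^2)=\frac x{2\kappa}+\frac{\kappa y}2+O(x^2+y^2).
\]

We bound the cost of this move. Since $\sigma'\succeq(1-\kappa)\,\sigma\otimes\id/2$, the triangle inequality and \eqref{eq:antitone} give
\[
J_{\sigma'}(P')^{1/2}\le\frac1{2\kappa}+\Big(\frac{\eta'}{1-\kappa}\Big)^{1/2}.
\]
Monotonicity under measuring $C$ gives $J_{\sigma'}(Q')\ge\kappa^2/4$. Also $J_\sigma(P)\ge1/4$ and $J_\sigma(Q)\le1/4+\eta'$. The cost is therefore arbitrarily small if we first take $\kappa$ close to $1$ and then take $\eta'$ small.

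Run the whole sequence on the inputs $\kappa x$ and $y/\kappa$. The bias becomes $(x+y)/2+O(\alpha^2)$, and the conditional variances in the proof of Lemma~\ref{lem:move} grow by a factor of at most $\kappa^{-2}$. Transfer each qubit using Theorem~\ref{thm:redist}. For a suitable choice of $\kappa$ and $\eta'$, the total rate is at most $(\frac\pi8+\eta)\E(x-y)^2+O(\alpha^3)$. The sequence of moves depends only on $\eta$, and hence so do the overhead and the implied constants.
\end{proof}

\subsection{Coins of arbitrary bias}
Let $p(r)=1/(1+e^{-r})$. For log-odds $\xi,\zeta\in\R$, define
\[
\bar p(\xi,\zeta)=\int_0^1p\big(\zeta+r(\xi-\zeta)\big)dr,\qquad
V(\xi,\zeta)=(\xi-\zeta)^2\,\bar p\,(1-\bar p)=\int_\zeta^\xi p\cdot\int_\zeta^\xi(1-p).
\]
The last expression shows that $V$ is monotone under inclusion of the interval between $\xi$ and $\zeta$.

\begin{cor}\label{cor:bit}
Fix $\eta,L>0$. Let $(X,Y)$ be finite-valued, with real functions $\xi=\xi(X)$ and $\zeta=\zeta(Y)$. A bit $Z$ can be generated at rate $(\frac\pi8+\eta)\,\E V(\xi,\zeta)+\eta$, such that $\Pr[Z=1|X,Y]$ depends only on $(\xi,\zeta)$ and
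\[
\big|\Pr[Z=1|X,Y]-\bar p(\xi,\zeta)\big|\le\eta\qquad\text{whenever }|\xi|,|\zeta|\le L .
\]
The overhead depends only on $\eta$ and $L$.
\end{cor}
\begin{proof}
Clip $\xi$ and $\zeta$ to $[-L,L]$, which does not increase $V$. Let $N=\lceil\alpha^{-5/2}\rceil$ and $W_0=0$. For $0\le j<N$, use Theorem~\ref{thm:coin} to generate $U_{j+1}$ from
\[
x_j=\alpha\big(2p(\xi+W_j)-1\big),\qquad y_j=\alpha\big(2p(\zeta+W_j)-1\big),
\]
and set $W_{j+1}=W_j+2\alpha U_{j+1}$. The output is $Z=\mathbf 1_{W_N>0}$. We condition on $(\xi,\zeta)$. All estimates below are uniform on $[-L,L]^2$ as $\alpha\to0$.

Let $\phi(w)=\bar p(\xi+w,\zeta+w)$, $\psi=\phi(1-\phi)$, and $m(w)=p(\xi+w)+p(\zeta+w)-1$. Using $p'=p(1-p)$, we get
\[
(\xi-\zeta)\phi'(w)=p(\xi+w)-p(\zeta+w),\qquad\phi''+m\phi'=0,\qquad\psi''+m\psi'=-2\phi'^2 .
\]
The conditional mean of $U_{j+1}$ is $\alpha m(W_j)+O(\alpha^2)$. By Taylor expansion,
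\begin{align}
\E\phi(W_{j+1})-\E\phi(W_j)&=O(\alpha^3),\label{eq:phi}\\
\E\psi(W_{j+1})-\E\psi(W_j)&=-4\alpha^2\,\E\phi'(W_j)^2+O(\alpha^3).\label{eq:psi}
\end{align}
Since $N\alpha^3\to0$, summing \eqref{eq:psi} gives
\begin{equation}\label{eq:occupation}
4\alpha^2\sum_{j<N}\E\phi'(W_j)^2\le\psi(0)+o(1).
\end{equation}
Multiplying by $(\xi-\zeta)^2$ yields $\sum_j\E(x_j-y_j)^2\le V(\xi,\zeta)+o(1)$. Averaging over the inputs proves the rate bound for small $\alpha$.

Since $N\alpha^2\to\infty$, \eqref{eq:occupation} also gives a $j$ with $\E\phi'(W_j)=o(1)$. The functions $\ln p$ and $\ln(1-p)$ are $1$-Lipschitz, so $\psi\le e^{4L}\phi'$. Thus $\E\psi(W_j)=o(1)$, and then $\E\psi(W_N)=o(1)$ by \eqref{eq:psi}. As $\phi$ is increasing,
\[
|Z-\phi(W_N)|\le\frac{\psi(W_N)}{\min\{\phi(0),1-\phi(0)\}} .
\]
Together with \eqref{eq:phi}, this gives $\E Z=\phi(0)+o(1)=\bar p(\xi,\zeta)+o(1)$. Fix $\alpha$ small in terms of $\eta$ and $L$.
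\end{proof}

\section{Quantum Entanglement and Two-Way Classical Communication}\label{sec:classical}

\subsection{The lower bound}
We allow some perfect EPR pairs in addition to the isotropic states, for use in Section~\ref{sec:quantum}. Recall $\Lambda$ from \eqref{eq:Lambda}.

\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1)$, $c>0$ and $b\ge0$ satisfy
\[
\frac c2<\Lambda(\rho)\Big(1-\frac c2-b\Big).
\]
There is $\gamma>0$ such that every $k$-bit CR protocol that exchanges at most $ck$ bits, and is given at most $bk$ additional perfect EPR pairs, succeeds with probability at most $2\cdot2^{-\gamma k}$. In particular, $\Cc(\rho)\ge2\Lambda/(1+\Lambda)$.
\end{theorem}

\begin{remark}\label{rem:Lambda}
The inequalities $\tanh r\le r$ and $\sin r\le r$ give $\Lambda\le\frac\pi4\ln(1/\rho)$. Taking $R=\sqrt{\ln(1/\rho)}$ then shows that $\Lambda=\frac\pi4(1-\rho)+O((1-\rho)^2)$ as $\rho\to1$. Hence
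\[
\Cc(\rho)\ge\tfrac\pi2(1-\rho)-O\big((1-\rho)^2\big).
\]
\end{remark}

\begin{lemma}\label{lem:strip}
Let $K>0$ and $0<a<x<\pi/2$. Let $g$ be bounded and holomorphic on the strip $0\le\re\zeta\le\pi/2$. Suppose that $|g|\le e^{K\sin a}$ on the left edge, $|g|\le e^{-K(1-\sin a)}$ on the right edge, and $|g|\le1$ on the segment $[0,a]$. Then
\[
\ln|g(x)|\le-\frac{2K}\pi\int_a^x\sqrt{1-\frac{\sin^2a}{\sin^2r}}\;dr .
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the open strip with the slit $(0,a]$ removed. It is simply connected, and on it $1-\sin^2a/\sin^2\zeta$ avoids $(-\infty,0]$. Let $\omega$ be the principal square root of this function, and let $v(\zeta)=\re\int_a^\zeta\omega$. Then $v$ is harmonic on $\Omega$ and symmetric under conjugation.

On both sides of the slit $\omega$ is purely imaginary, so $v=0$ there. On the vertical edges $\omega$ is real, so $v$ is constant on the upper half of each edge. Near $0$ in the first quadrant, $\omega=i\sin a/\zeta+O(|\zeta|)$, and therefore $v=-\sin a\cdot\arg\zeta+o(1)$. So $v=-\frac\pi2\sin a$ on the left edge. As $\im\zeta\to\infty$ we have $\omega\to1$ uniformly. Integrating across the strip shows that $v=\frac\pi2(1-\sin a)$ on the right edge. These estimates also show that $v$ is bounded.

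The function $\ln|g|+\frac{2K}\pi v$ is subharmonic and bounded above on $\Omega$. Its upper limit is at most $0$ at every boundary point other than $0$ and $\infty$. By the extended maximum principle~\cite[Theorem 3.6.9]{Ran95}, which permits finitely many exceptional boundary points, it is at most $0$ on $\Omega$. Evaluate it at $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $R>\ln(1/\rho)$ and $\nu>0$ such that, with $x=\pi\ln(1/\rho)/(2R)$ and $d=1-c/2-b-\nu$,
\begin{equation}\label{eq:slack}
\frac c2<d\,\tanh(R/2)\sin x .
\end{equation}
Suppose the protocol uses $n$ isotropic states and $\ell\le bk$ EPR pairs, and put $t=ck$.

Multiplying each party's Kraus operators along a transcript $m$, and summing over private outcomes, shows that the event ``transcript $m$, outputs $r,r'$'' has a product POVM element $P_{m,r}\otimes Q_{m,r'}$ with $0\preceq P_{m,r},Q_{m,r'}\preceq\id$. Let $P_m=\sum_rP_{m,r}$ and $Q_m=\sum_rQ_{m,r}$. Then $\sum_mP_m\otimes Q_m=\id$, so $\sum_m\tau(P_m)\tau(Q_m)=1$. There are at most $2^t$ transcripts. With $w_{m,r}=\sqrt{\tau(P_{m,r})\tau(Q_{m,r})}$, two applications of Cauchy--Schwarz give
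\begin{equation}\label{eq:wsum}
\sum_{m,r}w_{m,r}\le\sum_m\sqrt{\tau(P_m)\tau(Q_m)}\le2^{t/2}.
\end{equation}

Call $(m,r)$ \emph{light} if $w_{m,r}\le2^{t/2-(1-\nu)k}$. By \eqref{eq:wsum}, at most $2^{(1-\nu)k}$ pairs are not light. By the min-entropy condition, each contributes at most $2^{-k}$ to the success probability. Hence
\[
\Pr[\text{Success}]\le2^{-\nu k}+G(\rho),\qquad
G(z)=\sum_{(m,r)\text{ light}}\Tr\big[(P_{m,r}\otimes Q_{m,r})(\Phi_z^{\otimes n}\otimes\Phi^{\otimes\ell})\big].
\]
The function $G$ is a polynomial. For $z\in[0,1]$ it is the probability of a fixed event when the same protocol is run on $\Phi_z$, so $0\le G(z)\le1$. For $0<|z|\le1$, Lemma~\ref{lem:pointwise} and \eqref{eq:wsum} give
\[
|G(z)|\le2^{t/2}\cdot2^{-dk\frac{1-|z|}{1+|z|}} .
\]
Thus $g(\zeta)=G(e^{-2R\zeta/\pi})$ satisfies the hypotheses of Lemma~\ref{lem:strip} with
\[
K=dk\tanh(R/2)\ln2,\qquad\sin a=\frac c{2d\tanh(R/2)} .
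\]
By \eqref{eq:slack} we have $a<x$. So $G(\rho)=g(x)\le2^{-\gamma'k}$ for some $\gamma'>0$ that depends only on $\rho,c,b$. Take $\gamma=\min\{\nu,\gamma'\}$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is $\rho_0<1$ such that $\Cc(\rho)\le(\frac\pi2+\delta)(1-\rho)$ for all $\rho\in(\rho_0,1)$. The protocols use $O_\delta(1)$ messages, and all but $O_\delta((1-\rho)k)$ of the isotropic states are measured in the computational basis at the start.
\end{theorem}

We first describe the source on which the coin is used. Fix a small $s>0$, and put
\[
\beta=1+\sqrt s,\qquad I=\int_\R e^{-u}p(\beta u)\,du<\infty .
\]
For $\mu>0$ and $\rho<1$, let
\[
q=\mu I,\qquad\lambda=\sqrt{\frac{2s}{1-\rho}},\qquad M=\big\lfloor\mu\sqrt{2\pi}\,\lambda\,e^{\lambda^2/2}\big\rfloor .
\]
For fixed $s$ and $\mu$, as $\rho\to1$,
\begin{equation}\label{eq:lnM}
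\ln M=(1+o(1))\,\frac s{1-\rho}.
\end{equation}
Let $(X_j,Y_j)$, $1\le j\le M$, be independent pairs of standard Gaussians with correlation $\rho$. Define the \emph{scores} $u_j=\lambda(X_j-\lambda)$ and $v_j=\lambda(Y_j-\lambda)$, their maxima $u_*$ and $v_*$, and the log-odds $\xi=\beta u_*$ and $\zeta=\beta v_*$.

\begin{lemma}\label{lem:race}
For every sufficiently small $s$ there are $B,\mu,L>0$, with $q\le1$, such that for all $\rho$ sufficiently close to $1$:
\begin{enumerate}
\item[(a)] $\E V(\xi,\zeta)\le4sq\,(1+O(\sqrt s))$;
\item[(b)] $\E\bar p(\xi,\zeta)=q\,(1+O(\sqrt s))$;
\item[(c)] $\E[\bar p(\xi,\zeta)\mathbf 1_{u_*<-B}]<s^2q$;
\item[(d)] $\E\,\#\{(i,j):i\ne j,\ u_i\ge-B,\ v_j\ge v_i\}<s^2q$;
\item[(e)] $\Pr[\max\{|\xi|,|\zeta|\}>L]<s^2q$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}
\begin{proof}
All limits are as $\rho\to1$. The density of $u_1$, multiplied by $M$, is at most $\mu e^{-u}$ and converges to it pointwise. The same holds for $v_1$. In particular $\Pr[u_*\le u]\to\exp(-\mu e^{-u})$, and likewise for $v_*$. Also
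\[
v_1=\rho u_1-2s+\sqrt{2s(1+\rho)}\;\mathsf g,
\]
where $\mathsf g$ is a standard Gaussian independent of $u_1$. Let $D$ be Gaussian with mean $-2s$ and variance $4s$. Suppose $F(u,v)$ is measurable, continuous in $v$, and satisfies $|F(u,v)|\le Ce^{C|u-v|}p(\beta u)$ for some $C$. Since $e^{-u}p(\beta u)\le e^{-(\beta-1)|u|}$, dominated convergence gives
\begin{equation}\label{eq:moment}
\E\sum_jF(u_j,v_j)\longrightarrow\mu\int_\R e^{-u}\,\E F(u,u+D)\,du .
\end{equation}

(a) The interval between $u_*$ and $v_*$ lies inside the interval between $u_j$ and $v_j$, where $j$ attains the larger of the two maxima. Thus $V(\xi,\zeta)\le\sum_jV(\beta u_j,\beta v_j)$. Moreover
\[
V(\beta u,\beta v)\le\beta^2(u-v)^2e^{2\beta|u-v|}p'(\beta u),
\]
and integration by parts gives $\int e^{-u}p'(\beta u)\,du=I/\beta$. By \eqref{eq:moment}, the upper limit in (a) is at most $\beta q\,\E[D^2e^{2\beta|D|}]=4sq(1+O(\sqrt s))$.

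(b) We have
\[
|\bar p(\xi,\zeta)-p(\xi)|\le|p(\zeta)-p(\xi)|\le\sum_j\big(e^{\beta|u_j-v_j|}-1\big)p(\beta u_j).
\]
By \eqref{eq:moment}, the mean of the right side tends to $O(q\sqrt s)$. Also $\E p(\xi)\to\mu\int e^{-u}\exp(-\mu e^{-u})p(\beta u)\,du$. This lies between $q(1-\sqrt s)$ and $q$ when $\mu$ is small.

(c) The random variable is at most $\sum_j\mathbf 1_{u_j<-B}\,(p(\beta u_j)+p(\beta v_j))$. By \eqref{eq:moment}, the limiting mean of this sum is $O(\mu)\int_{-\infty}^{-B}e^{-u}p(\beta u)\,du$. This is less than $s^2q$ for a sufficiently large $B$ that does not depend on $\mu$.

(d) Different indices are independent, and $M\Pr[v_j\ge v]\le\mu e^{-v}$. So the mean is at most $\mu\,\E\sum_i\mathbf 1_{u_i\ge-B}\,e^{-v_i}$, whose limit is $O(\mu^2e^{2B})$. This is less than $s^2q$ when $\mu$ is small.

Choose $B$ first and then $\mu$. Part (e) then holds for large $L$, since $u_*$ and $v_*$ converge in distribution.
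\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a small $s$, take $B,\mu,L$ from Lemma~\ref{lem:race}, and let $\rho$ be close to $1$. We describe one instance. The protocol runs $n\to\infty$ instances in parallel.

\emph{The source.}
By measuring isotropic states, the parties obtain $\rho$-correlated uniform signs. Replace each Gaussian pair $(X_j,Y_j)$ by normalized sums of many such pairs of signs. The quantities in Lemma~\ref{lem:race} are expectations of almost everywhere continuous functions of at most quadratic growth, and the sums have bounded fourth moments. By the central limit theorem, with $\rho$ fixed, (a)--(e) remain true for sufficiently long sums. We may also assume that the maximum of the $u_j$ is attained more than once with probability less than $s^2q$. Now $X=(X_j)$ and $Y=(Y_j)$ are finite-valued.

\emph{The coin.}
The parties generate $Z$ using Corollary~\ref{cor:bit} with $\eta=s^2q$. By (a), the rate is at most
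\begin{equation}\label{eq:rate}
\frac\pi2\,sq\,\big(1+O(\sqrt s)\big).
\end{equation}
By (b) and (e), $\Pr[Z=1]=q(1+O(\sqrt s))$. The overhead depends only on $\eta$ and $L$, and so it does not depend on $\rho$.

\emph{The output.}
If $Z=1$, $u_*\ge-B$, and a unique index attains $u_*$, let $W$ be that index. Otherwise let $W=0$. Alice knows $W$, and she conveys it to Bob by Slepian--Wolf coding at rate $H(W|Y,Z)$.

To bound this rate, list the indices in order of decreasing $v_j$, breaking ties by index. Let $N=1$ if $u_*<-B$ or if $u_*$ is attained more than once. Otherwise let $N$ be twice the number of indices that precede Alice's maximizer in the list. Then $W$ is a function of $(Y,Z,ZN)$. By (c)--(e) we have $\E[ZN]=O(s^2q)$, so $\E[N|Z=1]=O(s^2)$. A nonnegative integer variable of mean $r$ has entropy at most $(1+r)\ln(1+r)-r\ln r$. Hence
\[
H(W|Y,Z)\le\Pr[Z=1]\,H(N|Z=1)=O\big(qs^2\ln(1/s)\big),
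\]
which is absorbed in \eqref{eq:rate}. By symmetry, $W$ is uniform on $\{1,\dots,M\}$ given $W\ne0$. Also $\Pr[W\ne0]\ge\Pr[Z=1]-\E[ZN]$. So by \eqref{eq:lnM}, for $\rho$ close to $1$,
\begin{equation}\label{eq:key}
H(W)\ge\big(1-O(\sqrt s)\big)\frac{sq}{1-\rho}.
\end{equation}

\emph{The entanglement.}
The EPR pairs for the coins are distilled at the start, using Theorem~\ref{thm:hash}. Their number per instance is $O_s(1)$, and $H_\rho\to0$ as $\rho\to1$. So for $\rho$ close enough to $1$, distillation costs less than $s^2q$ nats per instance, which is again absorbed in \eqref{eq:rate}.

\emph{The min-entropy.}
Given $k$, take $n=\lceil(1+s)k\ln2/H(W)\rceil$. With probability $1-o(1)$ the parties now hold the same string, and its law is within $o(1)$ of the i.i.d.\ law of $W^n$. Call a string \emph{heavy} if Alice obtains it with probability greater than $2^{-k-1}$ in the actual protocol. There are at most $2^{k+1}$ heavy strings, so their total probability is $o(1)$ by the asymptotic equipartition property. If Alice's string is heavy, she outputs a fresh uniform $(k+1)$-bit string instead. Her output then has min-entropy at least $k$, and the success probability still tends to $1$.

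Dividing \eqref{eq:rate} by \eqref{eq:key}, the communication per output bit is at most $\frac\pi2(1-\rho)(1+O(\sqrt s))$. The number of states used for distillation is $O_s(n)=O_s((1-\rho)k)$. Take $s$ small in terms of $\delta$.
\end{proof}

\section{Quantum Entanglement and Two-Way Quantum Communication}\label{sec:quantum}
At low noise, teleportation and superdense coding convert between one qubit and two bits with negligible loss.

\begin{theorem}\label{thm:quantum}
For every $\rho\in(0,1)$ we have $\Cq(\rho)\ge\Lambda/(1+2\Lambda)$, and at any smaller constant rate the success probability is exponentially small in $k$. As $\rho\to1$, we have $\Cq(\rho)\le(\frac\pi4+o(1))(1-\rho)$.
\end{theorem}
\begin{proof}
By teleportation, a protocol with at most $ck$ qubits can be simulated exactly using at most $2ck$ bits and $ck$ perfect EPR pairs. Theorem~\ref{thm:lower} applies when $c<\Lambda(1-2c)$, which proves the first statement.

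For the second, take the protocol of Theorem~\ref{thm:upper}. Send the distillation message unchanged, and send all later messages by superdense coding. This needs $O_s(1)$ more EPR pairs per instance, whose distillation cost again tends to $0$ as $\rho\to1$. The rate \eqref{eq:rate} is halved and \eqref{eq:key} is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:quantum} with Remark~\ref{rem:Lambda}.
\end{proof}

\section{Discussion}
We have determined both two-way costs to first order at $\rho=1$. Their exact values at a fixed $\rho\in(0,1)$ remain open. For classical messages we know that
\[
\frac{2\Lambda(\rho)}{1+\Lambda(\rho)}\le\Cc(\rho)\le1-\rho^2,
\]
with strict inequality on the right near $\rho=1$. Our proof gives no useful numerical value for the threshold $\rho_0$. It would be interesting to know whether every entangled isotropic state with $\rho<1$ gives an advantage, and whether any separable one does.

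The number of messages in our protocol grows as the constant approaches $\pi/2$. We do not know the best constant for a given number of rounds, or whether two messages can beat $1-\rho^2$.

Finally, the lower bound uses only a hypercontractive estimate for complex noise and the fact that real noise parameters give probabilities. It may therefore extend to other noise models, such as erasure.

\end{document}
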